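# Bounds and counterexamples for iterations of asymptotically nonexpansive mappings in general normed spaces

Claude

*Autonomous unpublished manuscript*

AMS Classification: 47H09, 47H10, 47J26, 60J10

**Abstract**

We study Schu's iteration $x_{n+1}=(1-\beta_n)x_n+\beta_nf^n(x_n)$, with steps $\beta_n$ bounded away from $0$ and $1$, for an asymptotically nonexpansive selfmapping $f$ of a bounded convex set $C$ in an arbitrary normed space. If some power of $f$ has totally bounded range, then $\|x_n-f(x_n)\|\to0$, with an explicit rate that involves covering numbers but no modulus of convexity. No summability condition is needed for this. If moreover $C$ is complete and the usual summability condition on the Lipschitz constants holds, then $(x_n)$ converges to a fixed point. This is the analogue of Ishikawa's convergence theorem for these mappings. In contrast to the classical Krasnoselski-Mann iteration, asymptotic regularity fails without compactness. For every such sequence of steps we construct nonexpansive counterexamples, with fixed points, on the unit balls of $c_0$ and of a reflexive space.

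## 1 Introduction

For a nonexpansive mapping with relatively compact range, convergence of the averaged iteration was proved by Krasnoselski [12] in uniformly convex spaces, by Edelstein [4] in strictly convex spaces, and by Ishikawa [7] in all Banach spaces. On bounded sets that iteration is asymptotically regular even without compactness, at a rate independent of the space ([1, 3]). This paper determines which of these facts survive for the standard iteration of asymptotically nonexpansive mappings.

Throughout, $(X,\|\cdot\|)$ is a real normed space and $C\subseteq X$ is nonempty, bounded and convex.

**Definition 1.1 ([6])** *A mapping $f:C\to C$ is asymptotically nonexpansive with sequence $(k_n)$ if $0\le k_n\to0$ and each $f^n$ is $(1+k_n)$-Lipschitzian.*

We fix $L\ge\sup_n(1+k_n)$. Schu's iteration [16], with error terms $e_n$, is
$$x_0\in C,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_nf^n(x_n)+e_n\in C. \tag{1}$$
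It is *exact* if all $e_n=0$, and *asymptotically regular* if $\|x_n-f(x_n)\|\to0$. The usual condition on the steps is
$$1/k\le\beta_n\le1-1/k\quad\text{for some integer }k\ge2\text{ and all }n. \tag{2}$$

**Definition 1.2** *The mapping $f$ is asymptotically compact with modulus $N$ if $N:(0,1]\to\{1,2,\dots\}$ is nonincreasing and, for every $\varepsilon$, the set $f^{N(\varepsilon)}(C)$ is a union of at most $N(\varepsilon)$ sets of diameter at most $\varepsilon$.*

Such a modulus exists whenever some $f^q(C)$ is totally bounded. If $\dim X=m$ and $\operatorname{diam}C\le1$, one can take $N(\varepsilon)=\lceil(5/\varepsilon)^m\rceil$.

**Theorem 1.3** *Let $f:C\to C$ be asymptotically nonexpansive and asymptotically compact. Assume (2) and $e_n\to0$. Then (1) is asymptotically regular. There is an explicit rate depending only on $k$, $L$, $N$, a bound on $\operatorname{diam}C$, and a rate for $k_n+\|e_n\|\to0$.*

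**Corollary 1.4** *If in addition $C$ is complete and $\sum(k_n+\|e_n\|)<\infty$, then $(x_n)$ converges in norm to a fixed point of $f$.*

Neither weak compactness nor the existence of fixed points can replace the compactness assumption, even when all $k_n=0$.

**Theorem 1.5** *Let $(\beta_n)$ satisfy (2). There are a reflexive Banach space, a nonexpansive selfmapping $f$ of its closed unit ball with $f(0)=0$, and a starting point whose exact iteration satisfies*
$$\inf_n\|x_n-f(x_n)\|>0.$$
*Such an example also exists in $c_0$ with its usual norm.*

For one slowly vanishing sequence of steps we obtain a characterization.

**Theorem 1.6** *Let $\beta_n=(n+100)^{-3/4}$. A Banach space is finite-dimensional if and only if, for every equivalent norm, every exact iteration of a nonexpansive selfmapping of a bounded closed convex set is asymptotically regular.*

Convergence of (1) under compactness assumptions was shown by Schu [16] in Hilbert spaces, and by Rhoades [14] and Qihou [13] in uniformly convex spaces. See [5] for statements without summability in the latter setting. The result closest to corollary 1.4 that we know of is due to Kim [8], who treats modified Ishikawa iterations in strictly convex spaces.

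The quantitative theory begins with Kohlenbach and Lambov [9] and continues in [10]. They assume uniform convexity and $\sum k_n<\infty$, but no compactness, and obtain rates of metastability. These bound the search for a prescribed finite stretch of good iterates. The comparison made in [9] with the space-independent bounds for nonexpansive mappings prompted the present work. Theorem 1.5 shows that uniform convexity cannot simply be deleted from [9]. Theorem 1.3 shows that, for asymptotically nonexpansive mappings, compactness can take its place and gives a full rate.

The positive results rest on an averaging argument over the points $f^c(x_i)$, which uses the reflection $c\mapsto n-c$ of the exponents (lemma 3.1). The pigeonhole argument that follows it adapts a method for Fejér monotone sequences, for which see [11].

The counterexample follows the idea of Bravo and Cominetti [2] of defining distances by recursive optimal transport and realizing them through dual potentials. For the classical iteration their distances between consecutive iterates tend to zero. Our main task is to show that the distances arising from (1) stay bounded below.

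## 2 A transfer theorem from Markov chains to nonexpansive mappings

This section is needed only for theorem 1.5. Assume (2). An exact iteration has $x_1=x_0$, so $\beta_0$ is irrelevant, and in defining the chain we put $\beta_0:=1$. Then
$$x_n=\sum_{l<n}\pi_{n,l}f^l(x_l),\qquad \pi_{n,l}:=\beta_l\prod_{l<h<n}(1-\beta_h)\qquad(n\ge1).$$
Let
$$V_+:=\{(i,s):i\ge1,\ 1\le s\le i+1\},\qquad V:=V_+\cup\{(0,s):s\le0\},$$
with integer entries. We call $i$ the *index* of the state $(i,s)$. States in $V_+$ stand for the points $f^s(x_i)$. Define a Markov kernel on $V$ by
$$P(i,1):=\sum_{l<i}\pi_{i,l}\,\delta_{(l,l)},\qquad P(i,s):=\delta_{(i,s-1)}\quad(s\ne1).$$

The chain can be realized with independent variables $\xi_l\in\{0,1\}$ of mean $\beta_l$. From $v=(i,s)\in V_+$ it visits exactly those indices $l<i$ with $\xi_l=1$, and it arrives at $(0,0)$ at time
$$\tau_v=s+\sum_{0<l<i}l\,\xi_l .$$
For $v=(0,s)$ put $\tau_v:=s$.

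For a pseudometric $d\le1$ on $V$ and finitely supported probabilities $\mu,\mu'$, let $W_d(\mu,\mu')$ be the least expected distance under a coupling of $\mu$ and $\mu'$. This is a pseudometric. By Kantorovich-Rubinstein duality it equals the maximum of $\int\varphi\,d(\mu-\mu')$ over $1$-Lipschitzian $\varphi:V\to[0,1]$. We write $\mathrm{TV}\in[0,1]$ for the total variation distance between laws.

**Lemma 2.1** *There is a pseudometric $d\le1$ on $V$ with*
$$d(u,v)=W_d(Pu,Pv)\ge \mathrm{TV}(\tau_u,\tau_v)\qquad(u,v\in V). \tag{3}$$

**Proof** Let $d_0$ be the discrete metric and $d_{r+1}(u,v):=W_{d_r}(Pu,Pv)$. These pseudometrics decrease to a limit $d$. It satisfies the equation because the supports are finite.

The law of $\tau_v-1$ is the $Pv$-mixture of the laws of the $\tau_{v'}$. Convexity of total variation therefore gives $d_r(u,v)\ge\mathrm{TV}(\tau_u,\tau_v)$ by induction on $r$. •

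We fix this $d$. If $u$ has index $j$ and $v$ has index $i>2(j+1)^2$, then
$$d(u,v)\ge1-(1-1/k)^{\lfloor i/2\rfloor}. \tag{4}$$
Indeed $\tau_u\le(j+1)^2$, whereas $\tau_v\ge i/2$ unless $\xi_l=0$ for all $i/2\le l<i$.

**Theorem 2.2** *If $\kappa:=\inf_{n\ge1}d((n,1),(n,2))>0$, then the conclusions of theorem 1.5 hold.*

**Proof** *Step 1: coordinates.* Put $\varepsilon_i:=\kappa/(40i^3)$, so that $\sum3i\varepsilon_i\le\kappa/8$. For $v\in V_+$ of index $i$, write $\varepsilon_v:=\varepsilon_i$ and choose $S_v\subseteq\operatorname{supp}Pv$ of mass at least $1-\varepsilon_v$. For all large $i$ we can and do choose it to contain only indices $\ge i/2$.

On $V':=V_+\cup\{(0,0)\}$ define
$$\chi_v:=(1-\varepsilon_v-d(\cdot,S_v))_+ .$$
By (4), each $\chi_v$ has finite support, and each state belongs to only finitely many of these supports.

Let $\Gamma_v$ be a finite $\varepsilon_v/2$-net, for the supremum norm, in the set of $1$-Lipschitzian $\psi$ with $0\le\psi\le\chi_v$. Let $\Gamma$ be the disjoint union of the $\Gamma_v$. Define finitely supported vectors in $[0,1]^\Gamma$ by
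$$a_u(\psi):=\psi(u)\quad(u\in V'),\qquad b_v(\psi):=\int\psi\,dPv\quad(v\in V_+).$$

Let $u,v\in V_+$, and let $\varphi$ attain $W_d(Pv,Pu)$. Replacing $\varphi$ by $\min(\varphi,\chi_v)$ lowers its $Pv$-integral by at most $2\varepsilon_v$ and does not raise its $Pu$-integral. Passing to the net, we get
$$\|a_v-a_u\|_\infty\le d(u,v)\le3\varepsilon_v+\max_{\Gamma_v}(b_v-b_u). \tag{5}$$
Letting the index of $u$ tend to infinity gives
$$\max_{\Gamma_v}b_v\ge1-3\varepsilon_v. \tag{6}$$

*Step 2: extension.* We use a one-sided form of McShane's extension formula. Identify scalars with constant functions, and define $F:c_0(\Gamma)\to\ell_\infty(\Gamma)$ coordinatewise by
$$F(x):=\max\Big\{\inf_\Gamma x,\ \sup_{v\in V_+}\big(a_v-3\varepsilon_v-\sup_\Gamma(b_v-x)\big)\Big\}.$$
The definition, (6) and (5) give, respectively,
$$F(x)-F(y)\le\sup_\Gamma(x-y),\qquad F(0)=0,\qquad (a_v-3\varepsilon_v)_+\le F(b_v)\le a_v. \tag{7}$$
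In each of the two spaces we now construct a nonexpansive $f$ with
$$f(0)=0,\qquad\|f(b_v)-a_v\|\le3\varepsilon_v. \tag{8}$$

In $c_0(\Gamma)$ take $f(x):=F(x)_+$. By (7) it is nonexpansive and satisfies (8). A finitely supported $x$ vanishes on all but finitely many $\Gamma_v$, so $f(x)$ is finitely supported by (6). By density, $f$ maps $c_0(\Gamma)$ into itself.

*Step 3: the reflexive space.* Partition $\Gamma$ into finite nonempty blocks $B_1,B_2,\dots$ so that each $\operatorname{supp}a_u$ meets at most two blocks. To do so, enumerate $\Gamma$ and let $B_1$ contain just the first element. Let $B_{r+1}$ consist of the first unused element and all unused elements of those supports that meet $B_r$.

Let $Y:=(\sum_r\ell_\infty(B_r))_{\ell_2}$, with norm $|\cdot|$. This space is reflexive. Put $\operatorname{osc}y:=\sup y-\inf y$ and use the equivalent norm
$$\|y\|:=\max\{\operatorname{osc}y,\ |y|/2\}.$$
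On $Y$ we have $\|y\|_\infty\le\operatorname{osc}y$. Hence $\|y\|=\operatorname{osc}y$ whenever $y$ is supported on four blocks.

For $y\in\ell_\infty(\Gamma)$ let
$$\lambda(y):=\inf_{r,r'}\ \sup_{\Gamma\setminus(B_r\cup B_{r'})}y,\qquad R(y):=\max\{y,\lambda(y)\}-\lambda(y).$$
Then $R(y)$ is supported on two blocks. The map $y\mapsto\max\{y,\lambda(y)\}$ preserves order and commutes with adding constants. Therefore $\operatorname{osc}(R(y)-R(y'))\le\operatorname{osc}(y-y')$. For $f:=R\circ F$, (7) now yields
$$\|f(x)-f(y)\|=\operatorname{osc}(f(x)-f(y))\le\operatorname{osc}(x-y)\le\|x-y\|.$$
Since $R$ fixes nonnegative vectors supported on two blocks, (7) also gives (8).

*Step 4: the iteration.* In either space put $y_n:=b_{(n,1)}$, and start at $x_0:=y_1=a_{(0,0)}$. This point lies in the unit ball, which is $f$-invariant. The definition of $P$ gives
$$a_{(n,s)}=b_{(n,s+1)}\quad(1\le s\le n),\qquad y_{n+1}=(1-\beta_n)y_n+\beta_na_{(n,n)}.$$
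By (8), $\|f^n(y_n)-a_{(n,n)}\|\le3n\varepsilon_n$. Induction gives $\|x_n-y_n\|\le\sum_{i<n}3i\varepsilon_i\le\kappa/8$. By (5) and (8), $\|y_n-f(y_n)\|\ge\kappa-6\varepsilon_n\ge3\kappa/4$. Thus $\|x_n-f(x_n)\|\ge\kappa/2$ for all $n$. •

## 3 Preparatory lemmata

In the first three lemmata, $\operatorname{diam}C\le1$, $f$ is asymptotically nonexpansive, and $(x_n)$ satisfies (1) with arbitrary $\beta_n\in(0,1)$. Write
$$z_j:=f^j(x_j),\qquad r_j:=\|x_j-z_j\|.$$
For a window $H=\{n,\dots,n+\ell-1\}$ with $n,\ell\ge1$, put
$$B:=\sum_{j\in H}\beta_j,\qquad\mu_j:=\frac{\beta_j}B,\qquad E:=\frac{1+2\sum_{j\in H}\|e_j\|}{B}+\frac{\ell+2\sum_{c=1}^nk_c}{n}.$$

**Lemma 3.1** *Let $p:=f^c(x_i)$, where $i\in H$ has law $\mu$ and $c$ is independent and uniform on $\{1,\dots,n\}$. Then*
$$\sum_{j\in H}\mu_j(1-\beta_j)\,\mathbb E\big(\|x_j-p\|-\|z_j-p\|\big)^2\le E.$$

**Proof** We use twice that $s\le t+e$, with $s,t\in[0,1]$ and $e\ge0$, implies $s^2\le t^2+2e$. Put $s_j:=\|x_j-p\|$ and $t_j:=\|z_j-p\|$. From $s_{j+1}\le(1-\beta_j)s_j+\beta_jt_j+\|e_j\|$ we obtain
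$$s_{j+1}^2\le s_j^2+\beta_j(t_j^2-s_j^2)-\beta_j(1-\beta_j)(s_j-t_j)^2+2\|e_j\|.$$
Sum over $H$, divide by $B$ and take expectations. It remains to prove
$$\sum_j\mu_j\mathbb Et_j^2\le\sum_j\mu_j\mathbb Es_j^2+\frac{\ell+2\sum_{c=1}^nk_c}n. \tag{9}$$

For $c\le n\le j$ we have
$$\|f^j(x_j)-f^c(x_i)\|^2\le\|f^{j-c}(x_j)-x_i\|^2+2k_c.$$
As $c$ runs through $\{1,\dots,n\}$, at most $\ell$ of the numbers $j-c$ fall outside that set. Hence
$$\sum_{c=1}^n\|z_j-f^c(x_i)\|^2\le\sum_{c=1}^n\|x_i-f^c(x_j)\|^2+\ell+2\sum_{c=1}^nk_c.$$
Multiply by $\mu_i\mu_j/n$ and sum over $i,j$. Interchanging $i$ and $j$ on the right gives (9). •

**Lemma 3.2** *Let $f$ also be asymptotically compact. Let $\varepsilon\in(0,1]$, $M:=N(\varepsilon)$ and $n\ge4M\ell$. Then*
$$\sum_{j\in H}\mu_j(1-\beta_j)\,r_j\le4L\varepsilon+2M\sqrt E.$$

**Proof** Partition $f^M(C)$ into at most $M$ cells of diameter at most $\varepsilon$, and fix $j\in H$. Some cell contains $f^c(x_j)$ for at least $n/(2M)$ exponents $c\in[M,j]$. Let $c^*$ be the largest of them and apply $f^{j-c^*}$. This produces at least $n/(2M)$ exponents $c\in[M,j]$ with
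$$\|f^c(x_j)-z_j\|\le L\varepsilon.$$
At least $n/(2M)-\ell\ge n/(4M)$ of them are at most $n$.

Let $m_j>0$ be the $\mu$-measure of those $i$ for which $f^M(x_i)$ lies in the cell of $f^M(x_j)$. For such $i$ and the exponents just found, $\|f^c(x_i)-z_j\|\le2L\varepsilon$. So, with probability at least $m_j/(4M)$,
$$\|x_j-p\|-\|z_j-p\|\ge r_j-4L\varepsilon.$$
Lemma 3.1 gives
$$\sum_j\mu_j(1-\beta_j)\,m_j\,(r_j-4L\varepsilon)_+^2\le4ME.$$
Each occupied cell contributes $1$ to $\sum_j\mu_j/m_j$, so this sum is at most $M$. The Cauchy-Schwarz inequality finishes the proof. •

The next estimate is a variant of one due to Schu [16]; compare [9, lemma 3.6].

**Lemma 3.3** $\ \|x_j-f(x_j)\|\le3L(r_j+r_{j+1}+\|e_j\|)$.

**Proof** Apply the triangle inequality along $x_j,\ x_{j+1},\ z_{j+1},\ f^{j+1}(x_j),\ f(x_j)$. The four distances are at most $r_j+\|e_j\|$, $r_{j+1}$, $L(r_j+\|e_j\|)$ and $Lr_j$. •

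The remaining two lemmata concern the chain of section 2, so (2) is assumed. Constants in $O(\cdot)$, and the meaning of "large", depend only on $k$. The first lemma is a concentration estimate of Sárközy-Szemerédi type [15], proved by the usual Fourier method.

**Lemma 3.4** *Let $A\subseteq[1,n]$ consist of $t\ge1$ consecutive integers, with $\max A\ge n/2$. Then $S:=\sum_{l\in A}l\xi_l$ satisfies*
$$\max_x\mathbb P(S=x)=O(t^{-2}+n^{-1}t^{-1/2}).$$

**Proof** We may assume $t\ge2$. Let $m\ge n/4$ be the midpoint of $A$. Since $2\beta_l(1-\beta_l)\ge1/k$, we have $|\mathbb Ee^{2\pi \mathrm i\omega S}|\le e^{-Q(\omega)/(2k)}$, where
$$Q(\omega):=\sum_{l\in A}(1-\cos2\pi l\omega)=t\big(1-K(\omega)\cos2\pi m\omega\big),\qquad K(\omega):=\frac{\sin\pi t\omega}{t\sin\pi\omega}.$$
Thus $Q/t\ge\max\{1-|K|,\ 1-|\cos2\pi m\omega|\}$. On $[0,1/2]$ the standard estimate for the Dirichlet kernel bounds $1-|K|$ below by an absolute constant times $\min(1,t^2\omega^2)$. Fourier inversion gives, for some $\gamma>0$ depending on $k$,
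$$\mathbb P(S=x)\le2\int_0^{1/2}e^{-\gamma\min(t,\,t^3\omega^2)}\,e^{-\gamma t\sin^22\pi m\omega}\,d\omega.$$
The first factor is nonincreasing, is at most $1$, and has integral $O(t^{-3/2})$. The second has period $1/(2m)$ and mean $O(t^{-1/2})$. Estimating period by period bounds the integral by $O\big(t^{-1/2}(m^{-1}+t^{-3/2})\big)$. •

We say that two chains have a *coincidence at $(I,J)$* if at some time they occupy the states $(I,1)$ and $(J,1)$. Only at such times does a coupling in (3) have any freedom.

**Lemma 3.5** *Let $n$ be large and $16\le\Delta\le n^{1/4}$. Let $i,j\in[n-2n^{2/3},n]$ with $|i-j|\ge\Delta$, and let $a\in\{0,1\}$. Run independent chains from $(i,i-a)$ and $(j,j)$.*

1) *For $0<m\le n/2$, a coincidence with $I,J\ge n-m$ occurs with probability $O\big(\Delta^{-1/6}+(m/n)\sqrt{\log n}\big)$.*

2) *A coincidence with $|I-J|\le n^{1/4}$ occurs with probability $O(\Delta^{-1/6})$.*

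**Proof** Put $U_i:=i-a$ and
$$U_l:=i-a+l+\sum_{l<h<i}h\xi_h\qquad(1\le l<i).$$
If the first chain visits the index $l$, it leaves that index at time $U_l$. Define $U'_l$ likewise for the second chain. A coincidence at $(I,J)$ forces $U_I=U'_J$.

Let $t_0:=\lfloor\sqrt\Delta/2\rfloor\ge2$. There is no coincidence with both $I>i-t_0$ and $J>j-t_0$. For in that case the chains have visited $q,q'\in[1,t_0]$ indices respectively, and
$$U_I\in[qi-t_0^2,\,qi],\qquad U'_J\in[q'j-t_0^2,\,q'j].$$
If $q=q'$, then $|qi-q'j|\ge\Delta>t_0^2$. If $q\ne q'$, then $|qi-q'j|\ge n-2t_0n^{2/3}>t_0^2$. So $U_I\ne U'_J$.

1: We treat the coincidences with $t:=i-I\ge t_0$; those with $j-J\ge t_0$ are handled in the same way. Condition on the second chain, and let $Z$ be the set of its departure times from indices $\ge n-m$. The gaps in $Z$ are at least $n/2$.

Fix $I$. The random part of $U_I$ is a sum of $t-1$ independent variables in $[0,n]$. Hoeffding's inequality therefore gives
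$$\mathbb P\big(|U_I-\mathbb EU_I|>n\sqrt{t\log t}\,\big)\le2t^{-2}.$$
Only $O(\sqrt{t\log t})$ points of $Z$ lie within this distance of $\mathbb EU_I$. By lemma 3.4,
$$\mathbb P(U_I\in Z)=O\big(\sqrt{\log t}\,(t^{-3/2}+n^{-1})\big).$$
The sum over $t_0\le t\le m$ is $O\big(t_0^{-1/3}+(m/n)\sqrt{\log n}\big)$, as required.

2: Apply part 1 with $m=n^{5/6}$. Since $\Delta^{-1/6}\ge n^{-1/24}$, the resulting bound is $O(\Delta^{-1/6})$. In any other coincidence one index, say $I$, is below $n-n^{5/6}$, so $t=i-I\ge n^{5/6}/2$. For each such $I$ there are $O(n^{1/4})$ choices of $J$. By independence and lemma 3.4, their total probability is
$$O\Big(n^{1/4}\sum_{n^{5/6}/2\le t\le n}(t^{-2}+n^{-1}t^{-1/2})\Big)=O(n^{-1/4}).\qquad\bullet$$

## 4 Main results

We begin under the hypotheses of theorem 1.3. After rescaling the norm, we may assume $\operatorname{diam}C\le1$. Let $\theta:(0,1]\to\mathbb N$ be nonincreasing, with $k_n+\|e_n\|\le\varepsilon$ for all $n\ge\theta(\varepsilon)$. For $\delta\in(0,1]$ define
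$$\begin{aligned}
\alpha&:=\delta/(200kL^2), & \eta&:=(\alpha/N(\alpha))^2,\\
\ell(\delta)&:=2\lceil k/\eta\rceil, & \nu(\delta)&:=\big\lceil\big(\ell(\delta)+2L\,\theta(\eta/(2k))\big)/\eta\big\rceil.
\end{aligned}$$
The functions $\ell$ and $\nu$ are nonincreasing. Moreover $\nu(\delta)\ge N(\delta)$, and $k_n+\|e_n\|\le\delta/(6L)$ for $n\ge\nu(\delta)$.

**Proposition 4.1** *If $n\ge\nu(\delta)$, then some $j\in[n,n+\ell(\delta))$ satisfies*
$$\|x_j-f(x_j)\|\le\delta\quad\text{and}\quad\|x_j-f^j(x_j)\|\le\delta.$$

**Proof** Consider the window of length $\ell=\ell(\delta)$ starting at $n$. It has $B\ge\ell/k$, and so
$$E\le\frac k\ell+\eta+\frac{\ell+2L\,\theta(\eta/(2k))}n+\frac\eta k\le4\eta.$$
Also $n\ge\ell/\eta\ge4N(\alpha)\ell$ and $\mu_j(1-\beta_j)\ge1/(2k\ell)$. By lemma 3.2 with $\varepsilon=\alpha$, the mean of the $r_j$ over the window is at most $2k(4L\alpha+4\alpha)\le16kL\alpha$.

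Split the window into consecutive pairs. For one of them, $r_j+r_{j+1}\le32kL\alpha\le\delta/(6L)$. Now apply lemma 3.3. •

For a nonincreasing $g:(0,1]\to[1,\infty)$ and $\varepsilon\in(0,1]$ put
$$\sigma:=\frac{\varepsilon}{13L^2},\quad M:=N(\sigma),\quad\delta_0:=\sigma,\quad\delta_{q+1}:=\frac{\delta_q}{g(\delta_q)^2},\quad g^\#(\varepsilon):=\delta_M. \tag{10}$$
The function $g^\#$ is nondecreasing, and $g^\#(\varepsilon)\le\varepsilon$. The following is the quantitative form of theorem 1.3.

**Theorem 4.2** *Let $\ell_1:=\ell\circ\ell^\#$, $\nu_1:=(\nu+\ell)\circ\ell^\#$ and $\Phi:=\nu_1\circ\ell_1^\#$. Then*
$$\forall\varepsilon\in(0,1]\ \forall n\ge\Phi(\varepsilon)\ \big(\|x_n-f(x_n)\|\le\varepsilon\ \wedge\ \|x_n-f^n(x_n)\|\le\varepsilon\big).$$

**Proof** We use repeatedly that $\|f^n(p)-f^m(p)\|\le L\,|n-m|\,\|p-f(p)\|$ for $p\in C$.

*Step 1.* We claim that for $n\ge\nu_1(\delta)$ there is $j\in[n-\ell_1(\delta),n)$ with
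$$\|x_j-f(x_j)\|\le\delta\quad\text{and}\quad\|x_j-f^n(x_j)\|\le\delta. \tag{11}$$
The gain over proposition 4.1 is that the exponent is now $n$.

Form (10) with $g=\ell$ and $\varepsilon=\delta$. For each $q\in\{0,\dots,M\}$, proposition 4.1 supplies an index $j_q\in[n-\ell(\delta_q),n)$ for the accuracy $\delta_q$. The $M+1$ points $z_{j_q}$ lie in $f^M(C)$. Hence $\|z_{j_a}-z_{j_b}\|\le\sigma$ for some $a<b$.

Let $p:=x_{j_b}$. Then $\|p-z_{j_a}\|\le2\sigma$ and $\|p-x_{j_a}\|\le3\sigma$. Therefore
$$\begin{aligned}
\|f^n(p)-p\|&\le\|f^n(p)-f^{j_a}(p)\|+\|f^{j_a}(p)-z_{j_a}\|+\|z_{j_a}-p\|\\
&\le L\,\ell(\delta_a)\delta_b+3L\sigma+2\sigma\le6L\sigma\le\delta.
\end{aligned}$$
So $j_b$ satisfies (11).

*Step 2.* Let $n\ge\Phi(\varepsilon)$, and now form (10) with $g=\ell_1$. For each $q\le M$, step 1 supplies $j_q\in[n-\ell_1(\delta_q),n)$ satisfying (11) with accuracy $\delta_q$. Two of the points $f^n(x_{j_q})\in f^M(C)$, with labels $a<b$, are within $\sigma$ of each other. Put $p:=x_{j_b}$ and $t:=\ell_1(\delta_a)$. Then
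$$\|x_{j_a}-p\|\le3\sigma,\qquad n-j_a\le t,\qquad t^2\delta_b\le\sigma.$$

Let $j_a\le m<n$. By (11), $\|f^m(p)-p\|\le2Lt\delta_b$. Since $m\ge\nu(\ell^\#(\delta_M))$, we also have $k_m+\|e_m\|\le\delta_b$. Consequently
$$\|x_{m+1}-p\|\le\|x_m-p\|+k_m+\|e_m\|+\|f^m(p)-p\|\le\|x_m-p\|+3Lt\delta_b.$$
Summing over $m$ gives $\|x_n-p\|\le3\sigma+3Lt^2\delta_b\le6L\sigma$. Both $f$ and $f^n$ move $p$ by at most $\sigma$. They therefore move $x_n$ by at most $(1+L)6L\sigma+\sigma\le\varepsilon$. •

**Proof of corollary 1.4** The sequence $(z_n)$ is totally bounded, since for each $\varepsilon$ it eventually lies in $f^{N(\varepsilon)}(C)$. By theorem 4.2 and completeness, $(x_n)$ has a cluster point $p\in C$, and $f(p)=p$. Moreover
$$\|x_{n+1}-p\|\le\|x_n-p\|+k_n+\|e_n\|.$$
Summability now gives $x_n\to p$. •

We turn to the counterexample. Theorem 1.5 follows from theorem 2.2 and the next result.

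**Theorem 4.3** *Under (2), the pseudometric of lemma 2.1 satisfies $\inf_{n\ge1}d((n,1),(n,2))>0$.*

**Proof** Write $D(i,j):=d((i,1),(j,1))$. Run independent chains from $u,v\in V_+$. Define the *payoff* to be $D(I,J)$ if the first coincidence is at $(I,J)$, and $1$ if there is none. Then
$$d(u,v)=\mathbb E(\text{payoff}). \tag{12}$$
Indeed, before the first coincidence one of the two transition laws is a point mass. By (3), the distance between the chains is a martingale up to that time. If no coincidence occurs, the chains reach $(0,0)$ at different times. After a bounded time they then occupy distinct states of index $0$, and these have distance $1$ by (3).

We need two more consequences of (3). First, $D(i,j)>0$ for $i\ne j$, because the arrival times have different means. Second, if $n:=\max(i,j)$ is large, then
$$|i-j|\ge n^{2/3}\ \Longrightarrow\ D(i,j)\ge1/2. \tag{13}$$
Here the means differ by at least $n^{5/3}/(2k)$ and the variances are at most $n^3$, so Chebyshev's inequality applies.

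Let $G(x):=1+x^{-1/100}$. We claim that, for some $\gamma\in(0,1/4]$,
$$D(i,j)\ge\gamma\,G(n)\quad\text{whenever }n=\max(i,j)\text{ and }|i-j|\ge n^{1/4}. \tag{14}$$
Choose a large $n_1$, and then choose $\gamma$ so that (14) holds for $n\le n_1$. Let $n>n_1$ and assume (14) below $n$. By (13) we may suppose $|i-j|<n^{2/3}$.

By (3), $D(i,j)$ is the mean of $d((i',i'),(j',j'))$ under an optimal coupling of one step. After this step we continue independently and use (12). Whatever the coupling is, its marginals show that $i-i'$ and $j-j'$ are both at most $n^{1/4}/4$, except with probability $O(1/n)$. When they are, lemma 3.5 applies with $\Delta=n^{1/4}/2$.

By part 2 of that lemma, outside an event of probability $O(n^{-1/24})$, either there is no coincidence or the first has $|I-J|>n^{1/4}$. Call this the good event. Since $I,J<n$, the induction hypothesis shows that the payoff on it is at least $\gamma G(n)$.

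Put $m:=n^{99/100}$ and apply part 1 with $2m$. With probability at least $1/2$, the good event occurs and no coincidence has $I,J\ge n-2m$. One of three cases then holds:

- There is no coincidence, and the payoff is $1$.
- $\max(I,J)\le n-m$, and the payoff is at least $\gamma G(n-m)$ by induction.
- $\max(I,J)>n-m$ and $|I-J|\ge m$, and the payoff is at least $1/2$ by (13).

In each case the payoff is at least $\gamma G(n-m)\ge\gamma\big(G(n)+n^{-1/50}/100\big)$. Altogether,
$$D(i,j)\ge\gamma\Big(G(n)-O(n^{-1/24})+\frac{n^{-1/50}}{200}\Big)\ge\gamma\,G(n).$$
The size of $n_1$ needed here does not depend on $\gamma$. This proves (14).

Finally, fix an integer $\Delta\ge16$ for which the probability in lemma 3.5(2) is at most $1/2$. Let $n$ be large and start independent chains at $(n,1)$ and $(n,2)$. With probability at least $k^{-\Delta-2}$ they are, after two steps, at
$$(n-1,\,n-2)\quad\text{and}\quad(n-1-\Delta,\ n-1-\Delta),$$
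with no coincidence so far. By (12), lemma 3.5(2) and (14),
$$d((n,1),(n,2))\ge k^{-\Delta-2}\gamma/2.$$
For the finitely many remaining $n$ the distance is positive by (3), since the two arrival times have different means. •

**Proof of theorem 1.6** Let $X$ be finite-dimensional and $f$ nonexpansive, and rescale so that $\operatorname{diam}C\le1$. Take windows of length $\ell=2\lceil n^{7/8}\rceil$. Then $B\to\infty$ and $E\to0$, and eventually $\mu_j(1-\beta_j)\ge1/(2\ell)$. By lemma 3.2 the mean of the $r_j$ over these windows tends to $0$. Lemma 3.3 gives $\liminf\|x_j-f(x_j)\|=0$, so some cluster point $p$ is fixed. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$.

Now let $X$ be infinite-dimensional. Choose a bounded biorthogonal system $(b_m,b_m^*)_{m\ge0}$, for example from a normalized basic sequence. Put
$$y_0:=b_0,\qquad y_m:=b_0+b_m,\quad\varphi_m:=2b_m^*-b_0^*\quad(m\ge1),\qquad\varphi_0:=-\sup_{m\ge1}\varphi_m.$$
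Take as the new unit ball the closed convex hull of all $\pm y_m$ and a sufficiently small multiple of the old ball. This gives an equivalent norm in which $\|y_m\|\le1$. Every $\varphi_m$ is $1$-Lipschitzian for it, because $|\varphi_m(y_j)|=1$ for $m\ge1$.

On $C:=\overline{\operatorname{co}}\{0,y_0,y_1,\dots\}$ we have $\varphi_m+\varphi_j\le0$ for $m\ne j$. So at most one $\varphi_m(x)$ is positive, and
$$f(x):=\sum_{m\ge0}\varphi_m(x)_+\,y_{m+1}$$
maps $C$ into itself. If $\varphi_m(x)>0$ and $\varphi_j(x')>0$ with $m\ne j$, then
$$\|f(x)-f(x')\|\le\varphi_m(x)+\varphi_j(x')\le\varphi_m(x)-\varphi_m(x')\le\|x-x'\|.$$
In all other cases only one term of the sum is involved. Hence $f$ is nonexpansive.

Start at $x_0=y_0$, and put
$$\rho_n:=b_0^*(x_n),\qquad s_n:=\sup_{m\ge1}b_m^*(x_n),\qquad h_n:=\varphi_0(x_n)=\rho_n-2s_n.$$
For $n\ge1$, as long as $h_1,\dots,h_n>0$, we have $f^n(x_n)=h_ny_n$, and thus
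$$\rho_{n+1}=\rho_n-2\beta_ns_n,\qquad s_{n+1}=\max\{(1-\beta_n)s_n,\ \beta_nh_n\}.$$
Since $1/\beta_n-1/\beta_{n-1}\le1$, induction gives $s_n\le\beta_{n-1}$ and
$$h_n\ge1-2\sum_{j\ge0}\beta_j^2-2\beta_0>1/2.$$
Finally $\|x_n-f(x_n)\|\ge\varphi_1(f(x_n))-\varphi_1(x_n)\ge2h_n>1$. •

**Concluding remarks:**

1) Theorem 1.3 does not extend to the uniformly Lipschitzian quasi-nonexpansive mappings covered by [9]. On the triangle $\{|t|\le s\le1\}\subset\ell_\infty^2$ let $f(s,t):=(|h|,h)$, where $h:=\min(s,2s-3t)$. Then $f^3=f$, the only fixed point is $0$, and $\|f(x)\|\le\|x\|$. With $\beta_n=1/2$ and $x_0=(1,-1/3)$, the iterates $x_1,x_2,\dots$ alternate between $(1,-1/3)$ and $(1,1/3)$.

2) No rate in finite-dimensional spaces can be independent of both the norm and the dimension. Our mapping on $c_0$ preserves finite support. Composing it with a coordinate projection therefore reproduces any initial segment of its iteration in some $\ell_\infty^m$.

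3) The bound $\nu(\delta)+\ell(\delta)$ for finding one $\delta$-fixed point is polynomial in $1/\delta$ when $N$ and $\theta$ grow polynomially. The full rate $\Phi$ is far larger, and we do not claim that it is optimal. We also leave open whether theorem 1.5 holds in a superreflexive space. Theorem 1.6 gives counterexamples in such spaces only for vanishing steps.
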